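# A Short Proof of the Residual Estimate for Pseudo-transient Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deuflhard's main theorem on pseudo-transient continuation bounds the residual after one step and derives from this bound a monotonicity condition and an optimal pseudo-timestep. It assumes a negative one-sided Lipschitz constant on the subspace singled out by the linear dynamical invariants, and a Lipschitz condition for the Jacobian at the starting point. This note proves the full theorem without differentiating anything with respect to the pseudo-timestep. Two standard inequalities bound the residual by a parabola in a bound for the step length, and all assertions are read off from that parabola. The parabola is itself an admissible scalar problem, so the estimate is sharp. The companion estimates for approximate Jacobians and for GMRES follow in a few lines, the latter with timestep conditions that remain implicit.

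**Keywords:** pseudo-transient continuation, linearly implicit Euler discretization, one-sided Lipschitz condition, dynamical invariants, majorant principle

**MSC:** 65H10, 65H20, 65L05

**Contents**

1 Introduction
2 Preliminary considerations
3 Exact pseudo-transient continuation
4 Approximate Jacobians
5 Inexact pseudo-transient continuation
Conclusion
References

## 1 Introduction

A solution of the nonlinear system

$$F(x)=0$$

is a *steady state* of the differential equation $\dot x=F(x)$. If it attracts nearby trajectories, one may try to reach it by large steps of a stiff integrator. *Pseudo-transient continuation* does so with the linearly implicit Euler step

$$(I-\tau A)\Delta x=F(x_0),\qquad x(\tau)=x_0+\tau\Delta x, \tag{1.1}$$

where $\tau\ge0$ is the pseudo-timestep and $A$ equals or approximates $F'(x_0)$.

Kelley and Keyes [6] analyzed the method for nonsingular Jacobians. Deuflhard [2, Theorem 3.3] obtained a one-step residual estimate that also covers Jacobians made singular by conservation laws; see also [3, Section 6.4]. His proof follows the curved path $\sigma\mapsto x(\sigma)$. It differentiates the path, establishes an integral representation of the residual involving $(I-\sigma A)^{-2}$, and integrates a rational bound. A second differentiation then locates the best timestep. The Hilbert space version of Amrein and Wihler [1, Theorem 2.4] is proved along the same path.

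The proof given here uses a bound for $\|\Delta x\|$ and Taylor's formula on a straight segment. Neither tool is new. They are combined in the analysis of regularized Newton methods for convex minimization by Mishchenko [8, Lemmas 1 and 2] and by Doikov and Nesterov [4, Lemmas 1 and 3]. The closest work is that of Luo, Xiao and Lv [7, Property 2, Lemmas 3 and 4], who apply both tools to a damped variant of (1.1) with a conservation law. Without the damping factor, their inequalities would add up to Deuflhard's residual estimate, although those lemmas state neither this estimate nor the optimal timestep.

The further simplification made here is to measure the step by a bound $\rho$ for its *length* instead of by $\tau$. The estimate then becomes a parabola in $\rho$, and the optimization of a rational function disappears together with the path. Comparison with a scalar quadratic is Kantorovich's idea for Newton's method; see, e.g., [5].

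Section 2 fixes the assumptions and introduces the parabola. Section 3 contains the theorem, its complete proof and its sharpness. Sections 4 and 5 derive the two companion theorems of [2]. No result from the literature is used in the proofs.

## 2 Preliminary considerations

Let $\mathbb R^n$ carry an inner product $(\cdot,\cdot)$ with norm $\|\cdot\|$. Let $F\in C^1(D,\mathbb R^n)$ with $D\subseteq\mathbb R^n$ open and convex, fix $x_0\in D$, and put $L_0=\|F(x_0)\|$. The theorem in [2] names no domain, and the reader may take $D=\mathbb R^n$.

**Dynamical invariants.** Linear invariants are expressed by a linear subspace $S$, called $S_P$ in [2], such that

$$F(x)\in S\quad\text{for all }x\in D. \tag{2.1}$$

The subspace need not be known, and $S=\mathbb R^n$ is allowed.

**Lipschitz conditions.** With constants $\nu<0$ and $L_2\ge0$, the first and second order conditions of [2] read

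$$(u,Au)\le\nu\|u\|^2\quad\text{for }u\in S, \tag{2.2}$$

$$\|(F'(x)-F'(x_0))u\|\le L_2\|x-x_0\|\,\|u\|\quad\text{for }x\in D,\ u\in\mathbb R^n. \tag{2.3}$$

**A scalar model.** The simplest function with the data $L_0,\nu,L_2$ is the parabola

$$p(t)=L_0+\nu t+\tfrac12L_2t^2 .$$

Applied to $p$ at $t=0$, the step (1.1) arrives at

$$\rho=\frac{\tau L_0}{1-\nu\tau},\qquad\text{and}\qquad L_0+\nu\rho=\frac{L_0}{1-\nu\tau}. \tag{2.4}$$

We shall see that no problem with these data has a larger residual after the step than this one.

## 3 Exact pseudo-transient continuation

**Convergence analysis.** The following statement is Theorem 3.3 of [2], with the solvability of (1.1) made explicit.

**Theorem 3.1** *Let $A=F'(x_0)$ and assume (2.1)–(2.3). Then (1.1) has a unique solution for every $\tau\ge0$. Whenever $x(\tau)\in D$,*

$$\|F(x(\tau))\|\le p(\rho)=\left(1+\tfrac12\frac{L_0L_2\tau^2}{1-\nu\tau}\right)\frac{\|F(x_0)\|}{1-\nu\tau}, \tag{3.1}$$

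*and $\|F(x(\tau))\|\le\|F(x_0)\|$ holds provided that*

$$\nu+(\tfrac12L_0L_2-\nu^2)\tau\le0. \tag{3.2}$$

*If $L_0L_2>\nu^2$, the bound (3.1) is smallest exactly at*

$$\tau_{opt}=\frac{|\nu|}{L_0L_2-\nu^2}, \tag{3.3}$$

*where it equals*

$$\left(1-\tfrac12\frac{\nu^2}{L_0L_2}\right)\|F(x_0)\|<\|F(x_0)\|. \tag{3.4}$$

**Proof.** The difference quotients of $F$ lie in $S$, so $A$ maps $\mathbb R^n$ into $S$. Hence, if $(I-\tau A)u=b\in S$, then $u=b+\tau Au\in S$, and (2.2) gives

$$(1-\nu\tau)\|u\|^2\le(u,b)\le\|u\|\,\|b\|. \tag{3.5}$$

Taking $b=0$ shows that $I-\tau A$ is nonsingular. Taking $b=F(x_0)$ gives $\|\Delta x\|\le L_0/(1-\nu\tau)$, so by (2.4)

$$\|\Delta x\|\le L_0+\nu\rho,\qquad\tau\|\Delta x\|\le\rho. \tag{3.6}$$

Since $F(x_0)+\tau A\Delta x=\Delta x$, integration along the segment from $x_0$ to $x(\tau)$ yields

$$F(x(\tau))=\Delta x+\int_0^\tau\big(F'(x_0+\sigma\Delta x)-A\big)\Delta x\,d\sigma. \tag{3.7}$$

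By (2.3) the integral has norm at most $\frac12L_2(\tau\|\Delta x\|)^2$. With (3.6) we obtain $\|F(x(\tau))\|\le p(\rho)$, which is (3.1).

It remains to look at the parabola. We have $p(\rho)\le L_0$ if $\nu+\frac12L_2\rho\le0$, and multiplication by $1-\nu\tau>0$ turns this condition into (3.2). If $L_0L_2>\nu^2$, the vertex of $p$ lies at $|\nu|/L_2$, and its height $L_0-\nu^2/(2L_2)$ is (3.4). Finally, $\rho=|\nu|/L_2$ means $(L_0L_2-\nu^2)\tau=|\nu|$, which is (3.3). ∎

By (3.6), $\|x(\tau)-x_0\|\le\rho\le L_0/|\nu|$. The proviso $x(\tau)\in D$ is therefore automatic if $D$ contains the closed ball of radius $L_0/|\nu|$ around $x_0$.

**Sharpness.** Let $L_0,L_2>0$ and $\nu<0$ be given. The problem $F=p$ with $D=S=\mathbb R$ and $x_0=0$ satisfies (2.1)–(2.3). It has $x(\tau)=\rho$, so (3.1) is an equality for every $\tau\ge0$. Thus, for $\tau>0$, condition (3.2) is also necessary for monotonicity in *all* problems with these data. Likewise, if $L_0L_2>\nu^2$, then $\tau_{opt}$ minimizes the actual worst case residual. Scalar worst cases for related Newton type methods are studied in [9].

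**Remark 3.2** The parabola need not have a zero, but requiring an attractive steady state does not improve the estimate. With $R=L_0/|\nu|$, take

$$F(x)=p(x)-L_2\max(x-R,0)^2 .$$

Then $F'$ has Lipschitz constant $L_2$, and equality in (3.1) persists because $\rho\le R$. Moreover, $F$ is positive on $[0,R]$, concave on $[R,\infty)$, and tends to $-\infty$ as $x\to\infty$. It therefore has a zero $x^*>R$ with $F'(x^*)<0$.

**Adaptive pseudo-timestep strategy.** Keep the assumptions of Theorem 3.1, with $\tau>0$, $L_0>0$ and $x(\tau)\in D$. The algorithm of [2] uses the computable quantities

$$[\nu]=\frac{(\Delta x,A\Delta x)}{\|\Delta x\|^2}\le\nu,\qquad [L_2]=\frac{2\|F(x(\tau))-\Delta x\|}{\tau^2\|\Delta x\|^2},\qquad [\tau_{opt}]=\frac{|[\nu]|}{[L_2]\,\|\Delta x\|}.$$

There, a quadrature argument leads to $[L_2]\le L_2+\mathcal O(\tau^2)$. Identity (3.7) shows directly that

$$[L_2]\le L_2 .$$

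Also, the correction of a failed step at least halves the timestep. Indeed, (3.5) holds for $u=\Delta x$ with $[\nu]$ in place of $\nu$. If $\|F(x(\tau))\|\ge L_0$, it follows that

$$(1+|[\nu]|\tau)\|\Delta x\|\le L_0\le\|F(x(\tau))\|\le\|\Delta x\|+\tfrac12[L_2]\tau^2\|\Delta x\|^2 .$$

Hence $[L_2]>0$ and $[\tau_{opt}]\le\tau/2$.

## 4 Approximate Jacobians

An error in the Jacobian changes only the slope of the parabola. This gives Theorem 4.1 of [2].

**Theorem 4.1** *Assume (2.1)–(2.3) for a matrix $A$ that maps $\mathbb R^n$ into $S$ and satisfies, with $0\le\delta<1$,*

$$\|(A-F'(x_0))u\|\le\delta|\nu|\,\|u\|\quad\text{for }u\in S .$$

*Then (1.1) has a unique solution for every $\tau\ge0$. Whenever $x(\tau)\in D$,*

$$\|F(x(\tau))\|\le\left(1+\delta|\nu|\tau+\tfrac12\frac{L_0L_2\tau^2}{1-\nu\tau}\right)\frac{\|F(x_0)\|}{1-\nu\tau}, \tag{4.1}$$

*and $\|F(x(\tau))\|\le\|F(x_0)\|$ holds provided that*

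$$(1-\delta)\nu+\tfrac12\frac{L_0L_2\tau}{1-\nu\tau}\le0. \tag{4.2}$$

*If $L_0L_2>(1-\delta)\nu^2$, the bound (4.1) is smallest exactly at*

$$\tau_{opt}=\frac{(1-\delta)|\nu|}{L_0L_2-(1-\delta)\nu^2},$$

*where it equals $\big(1-\frac12(1-\delta)^2\nu^2/(L_0L_2)\big)\|F(x_0)\|<\|F(x_0)\|$.*

**Proof.** Solvability, $\Delta x\in S$, (3.6) and (3.7) follow as before. The integrand in (3.7) now has norm at most $\delta|\nu|\,\|\Delta x\|+L_2\sigma\|\Delta x\|^2$. Therefore

$$\|F(x(\tau))\|\le p(\rho)+\delta|\nu|\rho=L_0+(1-\delta)\nu\rho+\tfrac12L_2\rho^2,$$

which is (4.1). The right side is at most $L_0$ if $(1-\delta)\nu+\frac12L_2\rho\le0$, which is (4.2). Its vertex lies at $\rho=(1-\delta)|\nu|/L_2$, that is, at $\tau=\tau_{opt}$, and has height $L_0-(1-\delta)^2\nu^2/(2L_2)$. ∎

## 5 Inexact pseudo-transient continuation

Let $A=F'(x_0)$, $L_0>0$, and fix $\tau>0$. Started from zero, GMRES [10] returns the vector $\delta x_i$ in

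$$\mathcal K_i=\operatorname{span}\{F(x_0),AF(x_0),\dots,A^{i-1}F(x_0)\}$$

that minimizes the norm of $r_i=F(x_0)-(I-\tau A)\delta x_i$. Put

$$x_i=x_0+\tau\,\delta x_i,\qquad\eta=\frac{\|r_i\|}{L_0},\qquad\tilde L_0=\sqrt{1-\eta^2}\,L_0,\qquad s=\sqrt{\frac{1-\eta}{1+\eta}} .$$

The estimates of [2, Theorem 5.2] need no separate analysis, because an inexact step for $F$ is an exact step for $F-r_i$.

**Theorem 5.1** *Assume (2.1)–(2.3), $\eta<1$ and $x_i\in D$. Then*

$$\|F(x_i)-r_i\|\le q:=\left(1+\tfrac12\frac{\tilde L_0L_2\tau^2}{1-\nu\tau}\right)\frac{\tilde L_0}{1-\nu\tau},\qquad\|F(x_i)\|\le\eta L_0+q, \tag{5.1}$$

*and $\|F(x_i)\|\le\|F(x_0)\|$ holds provided that*

$$1-s+(2s-1)\nu\tau+(\tfrac12\tilde L_0L_2-s\nu^2)\tau^2\le0. \tag{5.2}$$

*Suppose further that $\tilde L_0L_2>\nu^2$, as is the case if $\eta<\frac35$ and $\frac45L_0L_2>\nu^2$. Then, for $\eta$ held fixed, $q$ is smallest at $\tau=|\nu|/(\tilde L_0L_2-\nu^2)$. If $\tau$ has this value, then $q=\tilde L_0-\nu^2/(2L_2)$ and*

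$$\|F(x_i)\|\le\left(\eta+\sqrt{1-\eta^2}-\tfrac12\frac{\nu^2}{L_0L_2}\right)\|F(x_0)\|. \tag{5.3}$$

**Proof.** Since $A$ maps into $S$, we have $\mathcal K_i\subseteq S$ and $r_i\in S$. By the minimization property, $r_i$ is orthogonal to $(I-\tau A)\mathcal K_i$, which contains $F(x_0)-r_i$. Hence $\|F(x_0)-r_i\|=\tilde L_0$.

The map $G(x)=F(x)-r_i$ thus satisfies (2.1)–(2.3) with $\|G(x_0)\|=\tilde L_0$, and $(I-\tau A)\delta x_i=G(x_0)$. Theorem 3.1 applied to $G$ gives the first bound in (5.1), together with the minimizer and the minimum of $q$. The triangle inequality gives the second bound in (5.1), and then (5.3).

Finally, $\eta L_0+q\le L_0$ is equivalent to $q\le s\tilde L_0$. Multiplication by $(1-\nu\tau)^2/\tilde L_0$ turns this into (5.2). ∎

The bound (5.3) guarantees a strict reduction when $\eta+\sqrt{1-\eta^2}<1+\nu^2/(2L_0L_2)$, which is condition (5.5) of [2]. Note that $\eta$ itself depends on $\tau$. The timestep conditions in Theorem 5.1 are therefore implicit, as they are in [2], and the theorem does not assert that they can be met for a prescribed index $i$.

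## Conclusion

Under the assumptions of Deuflhard's theorem, the residual after one pseudo-transient step is at most the residual after the same step for the parabola $L_0+\nu t+\frac12L_2t^2$. The proof needs one application of the Cauchy–Schwarz inequality and one integration along a segment. The monotonicity condition marks where the parabola returns to its initial height, and the optimal pseudo-timestep leads to its vertex.
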